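\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\g}{\gamma}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Langevin algorithm without drift conditions]{Stability of the unadjusted Langevin algorithm without drift conditions: the step exponent $1/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

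\begin{document}

\begin{abstract}
We study the Euler--Maruyama scheme for the Langevin equation when the target density $e^{-U}$ is only assumed to have a Lipschitz gradient $\nabla U$. If the steps are nonincreasing, $\sum\g_n=\infty$ and $\sum\g_n^5<\infty$, we prove that the law of the scheme converges to the target in total variation from every initial distribution. No drift condition, tail condition or further smoothness is needed. The best earlier result known to us in this generality requires $\sum\g_n^2<\infty$. For steps $cn^{-\alpha}$ the exponent we obtain is sharp. The scheme converges for all such targets when $1/5<\alpha\le1$. For one explicit smooth target on the line it escapes to infinity with positive probability whenever $0<\alpha<1/5$, and also for every small constant step. The case $\alpha=1/5$ is left open.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the extent to which the stability of a diffusion survives discretization. Let $\pi(dx)=e^{-U(x)}dx$ be a probability measure on $\R^d$ with $\nabla U$ Lipschitz. Whatever the shape of $U$, the law of the Langevin diffusion
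\[
dZ_t=-\nabla U(Z_t)\,dt+\sqrt2\,dW_t
\]
converges to $\pi$ in total variation \cite{RT}. In computations the diffusion is replaced by its Euler--Maruyama scheme, known as the unadjusted Langevin algorithm:
\begin{equation}\label{ula}
X_{n+1}=X_n-\g_{n+1}\nabla U(X_n)+\sqrt{2\g_{n+1}}\,\xi_{n+1}.
\end{equation}
Here the $\xi_n$ are independent standard Gaussian vectors, independent of $X_0$. We ask how fast the steps $\g_n$ must decrease for \eqref{ula} to converge for every such target.

The difficulty is to keep mass from escaping to infinity, and it is usually met by assuming a negative drift condition. This is the setting of the work on decreasing steps by Lamberton and Pag\`es \cite{LP02,LP03}, Durmus and Moulines \cite{DM}, and Pag\`es and Panloup \cite{PP}. Ganguly and Chatterjee \cite{GC} derive uniform moment bounds and ergodicity from a weak drift condition, and apply them to the Euler--Maruyama scheme with constant step. They stress that ergodicity of the equation does not by itself pass to the scheme, and their discussion \cite[Section 3.1]{GC} is our starting point. Drift conditions are real restrictions on the target. An integrable density can have infinitely many wells, and $-\nabla U$ can point outwards arbitrarily far from the origin.

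Much less is known without them. The closest result is due to Balasubramanian, Chewi, Erdogdu, Salim and Zhang \cite[Theorem 3]{BCESZ}. They assume that $\nabla U$ is Lipschitz, that the initial relative entropy is finite, and that the steps are small with $\sum\g_n=\infty$ and $\sum\g_n^2<\infty$. They conclude that the time-averaged law of the scheme converges weakly to $\pi$. Quantitative bounds under weak Poincar\'e inequalities, with a step tuned to the time horizon, are in \cite{MFHBE}. The square in $\sum\g_n^2$ is the relative entropy that Girsanov's theorem charges for one step. For smoother coefficients the finite-horizon entropy error improves by one power of the step \cite{MFWB,LWW}, and Gaussian targets show that it cannot improve further.

We show that long-time stability is governed by a much smaller quantity. Our main estimate, Theorem \ref{t:main}, concerns small nonincreasing steps and an initial density in $L^2(\pi)$. It bounds expectations of the scheme at time $n$ by a constant times $\exp(C\sum_{k\le n}\g_k^5)$, and it uses nothing about $\nabla U$ except its Lipschitz constant. It follows (Theorem \ref{t:conv}) that for nonincreasing steps with
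\[
\sum_n\g_n=\infty,\qquad\sum_n\g_n^5<\infty,
\]
the law of $X_n$ itself converges to $\pi$ in total variation, from any initial law. It also follows that a small constant step $\g$ gives an accurate approximation, after a burn-in period, for a number of iterations of order $\g^{-5}$.

The power $5$ cannot be raised. Theorem \ref{t:escape} shows that for the density proportional to
\[
\frac{\exp(-\sin x-\tfrac12\sin2x)}{1+x^2},\qquad x\in\R,
\]
the scheme with steps $cn^{-\alpha}$, $0<\alpha<1/5$, tends to infinity with positive probability. The same happens for every small constant step. The classical examples of transience at all step sizes \cite{RT} come from superlinear growth of $\nabla U$, whereas here $U'$ and all its derivatives are bounded.

The exponent has the following explanation. An error of size $\delta$ in the drift can increase the $\chi^2$-divergence from equilibrium at relative rate $\delta^2$ per unit time. Along a path, the drift error of \eqref{ula} has size $\g^{1/2}$. Most of it merely displaces the equilibrium, and this does not accumulate. What accumulates is a spurious current of size $\g^2$, which costs $\g\cdot\g^4$ per step. For smooth $U$ the displacement is the first term of the Talay--Tubaro expansion \cite{TT} (see also \cite{LM}), namely the factor $1+\g(|\nabla U|^2/4-\Delta U/2)$. That expansion is unavailable when the Hessian is only bounded. We replace $\Delta U/2$ by a particular smoothing of $\Delta U$ at scale $\g^{1/2}$. A term of size $\g^{3/2}$, quadratic in $\Delta U$, then remains, and a reflection symmetry shows that it is of size $\g^2$ when tested against smooth functions. Because the cancellation is only weak, we measure the law of the scheme in a Sobolev norm of negative order.

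Section \ref{s:main} contains the framework, the uniform bound and the convergence theorem. Section \ref{s:app} applies them to moments and to polynomially decaying steps, and proves that the exponent is sharp.

\smallskip\noindent
{\em Notation and terminology:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, also for vector and matrix valued functions and for operators. Adjoints are taken in $L^2(\pi)$. The Sobolev space $W^k$ has norm $\|f\|_{(k)}=\sum_{j\le k}\|\nabla^jf\|$. Norms with respect to Lebesgue measure are written $|\cdot|_{L^p}$. For matrices, $A:B=\sum A_{ij}B_{ij}$. The heat kernel is $g_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}$, and $S_tf=g_t*f$.

\section{Mathematical framework and main results}\label{s:main}

This section has two main results, a uniform bound on expectations (Theorem \ref{t:main}) and convergence in total variation (Theorem \ref{t:conv}).

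\subsection{Uniform bounds for the scheme}

\begin{assumption}\label{a:main}
The function $U:\R^d\to\R$ is differentiable, $\nabla U$ is Lipschitz with constant $\ell$, and $\pi(dx)=e^{-U(x)}dx$ is a probability measure. The steps $\g_n$ are positive and nonincreasing.
\end{assumption}

\begin{theorem}\label{t:main}
There are constants $\bar\g>0$ and $C$, depending only on $d$ and $\ell$, with the following property. Suppose that Assumption \ref{a:main} holds, that $\g_1\le\bar\g$, and that $X_0$ has a density $u_0\in L^2(\pi)$ with respect to $\pi$. Then for every $n$ and every smooth $\varphi\ge0$,
\begin{equation}\label{main}
\EE\,\varphi(X_n)\le C\exp\Big(C\sum_{k=1}^n\g_k^5\Big)\,\|u_0\|\,\|\varphi\|_{(2)}.
\end{equation}
\end{theorem}

\begin{remark}\
\begin{itemize}
\item The proof uses a Lyapunov functional on densities, constructed in Proposition \ref{p:lyap}, in place of a Lyapunov function on $\R^d$. It rests on two estimates for a single step, Propositions \ref{p:weak} and \ref{p:strong}.
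\item We do not track how the constants depend on $d$.
\end{itemize}
\end{remark}

The transition operator of one step of size $t$ is
\[
Q_tf(x)=\EE f\big(x-t\nabla U(x)+\sqrt{2t}\,\xi_1\big).
\]

\begin{proof}[Proof of Theorem \ref{t:main}]
Multiplying space by $\sqrt\ell$ and the steps by $\ell$, we may take $\ell=1$. By a cutoff and Fatou's lemma we may take $\varphi\in C_c^\infty$. Convolve $U$ with an even mollifier of radius $\delta$. This does not increase $\ell$, and it changes $U$ by at most $\delta^2$ and $\nabla U$ by at most $\delta$. For fixed $n$ and a fixed law of $X_0$, both sides of \eqref{main} therefore converge as $\delta\to0$. So we may assume that
\begin{equation}\label{smooth}
\ell=1,\quad\text{and $U$ is smooth with bounded derivatives of every order $\ge2$,}
\end{equation}
provided that our constants depend on $d$ alone.

The density of $X_n$ with respect to $\pi$ is $u_n=Q_{\g_n}^*\cdots Q_{\g_1}^*u_0$. Apply parts (ii) and (iii) of Proposition \ref{p:lyap} alternately. Since $\sum_k(\sqrt{\g_k}-\sqrt{\g_{k+1}})\le\sqrt{\bar\g}$, this gives
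\[
\cV_{\g_n}(u_n)\le C\exp\Big(C\sum_{k\le n}\g_k^5\Big)\cV_{\g_1}(u_0).
\]
Part (i) of the proposition now yields \eqref{main}.
\end{proof}

For the rest of this subsection \eqref{smooth} is in force. Constants $C$ depend only on $d$, and $\g$ is smaller than a constant depending only on $d$. Put
\[
G=\nabla U,\qquad H=\nabla^2U,\qquad v=\Delta U,\qquad\rho=(1+|G|^2)^{1/2}.
\]
Then $H$ and $v$ are bounded by $C$, and $\rho$ is $1$-Lipschitz. Let $\dv_\pi Z=\dv Z-G\cdot Z$, so that $\ip{\dv_\pi Z}{h}=-\ip{Z}{\nabla h}$. The diffusion has generator $L=\dv_\pi\nabla$ and semigroup $P_t=e^{tL}$. We use the standard facts that $C_c^\infty$ is dense in each $W^k$ and that $L$ is essentially self-adjoint on $C_c^\infty$ \cite[Section 3.2]{BGL}.

The first lemma collects weighted Sobolev inequalities. Parts (a) and (b) are well known; (a) is used for the Langevin algorithm in \cite{CELSZ}.

\begin{lemma}\label{l:sob}\
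\begin{enumerate}[label={\rm(\alph*)}]
\item For $k=1,2$ we have $\|\rho^kf\|\le C\|f\|_{(k)}$ and $\|Lf\|_{(k-1)}\le C\|\nabla f\|_{(k)}$.
\item The domain of $L$ is $W^2$. If $f\in W^2$ and $Lf\in W^1$, then $f\in W^3$ and
\[
\|\nabla f\|_{(2)}\le C\big(\|\nabla f\|+\|Lf\|_{(1)}\big).
\]
\item For $R\ge1$ and $k=0,\dots,4$ we have $\|\rho\,(\rho\wedge R)^kf\|\le C(R^k\|\nabla f\|+\|f\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in C_c^\infty$, integration by parts gives $\|Gf\|^2=\int(vf^2+2fG\cdot\nabla f)\,d\pi$. Hence $\|\rho f\|\le C\|f\|_{(1)}$. The rest of (a) follows by applying this to $\rho f$ and to the derivatives of $f$.

Bochner's identity $\|Lf\|^2=\|\nabla^2f\|^2+\ip{H\nabla f}{\nabla f}$ gives $\|\nabla^2f\|\le\|Lf\|+\|\nabla f\|$. Together with (a), this identifies the domain. If $Lf\in W^1$, then $L\partial_if=\partial_iLf+(H\nabla f)_i$ belongs to $L^2(\pi)$. By essential self-adjointness $\partial_if$ is in the domain, and the last inequality applied to $\partial_if$ proves (b).

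For (c), part (a) gives, when $k\ge1$,
\[
\|\rho(\rho\wedge R)^kf\|\le C\|(\rho\wedge R)^kf\|_{(1)}\le CR^k\|\nabla f\|+C\|\rho(\rho\wedge R)^{k-1}f\|.
\]
Induction on $k$ finishes the proof.
\end{proof}

The map $f\mapsto\tilde f=fe^{-U/2}$ is an isometry from $L^2(\pi)$ to $L^2(dx)$. By Lemma \ref{l:sob}(a),
\begin{equation}\label{trans}
|\nabla\tilde f|_{L^2}\le C\|f\|_{(1)},\qquad|\tilde f(\cdot+z)-\tilde f|_{L^2}\le C|z|\,\|f\|_{(1)}.
\end{equation}
Expanding the square in the Gaussian transition density shows that $\widetilde{Q_tf}(x)=\int k_t(x,y)\tilde f(y)\,dy$, where
\begin{gather*}
k_t(x,y)=g_t(y-x)\,e^{\sigma_t(x,y)},\qquad\sigma_t(x,y)=\beta(x,y)-\tfrac t4|G(x)|^2,\\
\beta(x,y)=\tfrac12\big(U(y)-U(x)-G(x)\cdot(y-x)\big).
\end{gather*}
For a vector field $F$ we also put $B_tF=Q_t(G\cdot F)-G\cdot Q_tF$. In the same representation, $B_t$ has kernel $k_t(x,y)(G(y)-G(x))$.

\begin{lemma}\label{l:ker}
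Let $0<t\le1/4$.
\begin{enumerate}[label={\rm(\alph*)}]
\item For $j=0,1,2$, with $g_t$ and $g_{2t}$ evaluated at $y-x$ and $\rho$ at either $x$ or $y$,
\begin{gather*}
|y-x|^jk_t\le Ct^{j/2}g_{2t},\qquad|y-x|^j|k_t-g_t|\le Ct^{1+j/2}\rho^2g_{2t},\\
|k_t-g_t(1+\sigma_t)|\le Ct^2\rho^4g_{2t}.
\end{gather*}
In particular $\|Q_t\|\le C$ and $\|B_t\|\le C\sqrt t$.
\item For $f\in C_c^\infty$ we have $\nabla Q_tf=(I-tH)Q_t\nabla f$ and
\begin{equation}\label{two}
\partial_tQ_tf=Q_tLf+B_t\nabla f=\dv_\pi(Q_t\nabla f)+tH:Q_t\nabla^2f.
\end{equation}
\item We have $\|(Q_t-P_t)f\|\le Ct\min\{\|f\|,\sqrt t\,\|\nabla f\|\}$. Consequently
\[
\|Q_tf-f\|\le C\min\{\sqrt t\,\|\nabla f\|,\ t\|f\|_{(2)}\},\qquad\|Q_tf-f-tLf\|\le Ct^{3/2}\|\nabla f\|_{(2)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=y-x$. Then $\sigma_t\le|z|^2/4$, $|\sigma_t|\le|z|^2+t\rho(x)^2$ and $\rho(x)\le\rho(y)(1+|z|)$. Moreover $|z|^ig_t(z)e^{|z|^2/4}\le C_it^{i/2}g_{2t}(z)$ for every $i\ge0$. Taylor's formula for $e^{\sigma_t}$ gives the pointwise bounds in (a), and Young's inequality gives the operator bounds.

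In (b), the formula for the gradient is the chain rule. It implies $\dv Q_t\nabla f=Q_t\Delta f-tH:Q_t\nabla^2f$. So all three expressions in \eqref{two} equal $Q_t\Delta f-G\cdot Q_t\nabla f$.

The first equality in \eqref{two} extends to $f\in W^2$ by density. It gives
\[
(Q_t-P_t)f=\int_0^tB_s\nabla P_{t-s}f\,ds.
\]
By the spectral theorem, $\|\nabla P_sf\|\le\min\{s^{-1/2}\|f\|,\|\nabla f\|\}$ and $\|P_sf-f\|\le\min\{\sqrt s\|\nabla f\|,s\|Lf\|\}$. These bounds and Lemma \ref{l:sob}(a) prove (c).
\end{proof}

We next define the corrected equilibrium. For $z\ge0$ let
\[
q(z)=\frac{\int_0^1\theta e^{-\theta z}\,d\theta}{\int_0^1e^{-\theta z}\,d\theta}=\frac1z-\frac1{e^z-1}.
\]
Let $q_\g$ be the even function on $\R^d$ whose Fourier transform is $\omega\mapsto q(\g|\omega|^2)$. Set
\[
R=\g^{-1/4},\qquad\psi=q_\g*v,\qquad m=m_\g=1+\g\Big(\frac{(\rho\wedge R)^2}4-\psi\Big),\qquad a_t=tv-\g\psi.
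\]

\begin{lemma}\label{l:m}
We have $\int|z|^j|q_\g(z)|\,dz\le C\g^{j/2}$ for $j=0,1$, and
\begin{equation}\label{cancel}
\int_0^\g S_ta_t\,dt=0.
\end{equation}
Moreover $|m-1|\le C\min\{\g\rho^2,\sqrt\g\}$, $|\nabla m|\le C$, and $|m_\g-m_{\g'}|\le C|\sqrt\g-\sqrt{\g'}|$. In particular $1/2\le m\le2$ for small $\g$.
\end{lemma}

\begin{proof}
The function $q(z)-\int_0^1e^{-\theta z}d\theta=e^{-z}/z-1/(e^z-1)$ is smooth on $[0,\infty)$, and it decays exponentially with all its derivatives. Thus $q_1$ is the sum of $\int_0^1g_\theta\,d\theta$ and a Schwartz function. Scaling gives the moment bounds and $|\nabla q_\g|_{L^1}\le C\g^{-1/2}$. Hence $|\psi|\le C$ and $|\nabla\psi|\le C\g^{-1/2}$, and the bounds on $m-1$ and $\nabla m$ follow.

The left side of \eqref{cancel} is the convolution of $v$ with an integrable function whose Fourier transform vanishes, by the definition of $q$.

Finally, $\g(\rho\wedge R)^2=\min\{\g\rho^2,\sqrt\g\}$ is a $2$-Lipschitz function of $\sqrt\g$. The Fourier transform of $\partial_\g(\g q_\g)$ is $(zq(z))'=-(z/(e^z-1))'$ evaluated at $z=\g|\omega|^2$. This is a dilate of a fixed Schwartz function, so $|\partial_\g(\g\psi)|\le C$.
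\end{proof}

The errors of one step will be measured by
\begin{gather*}
N(h)=\inf_{\bar h\in W^1}\big\{\|h-\bar h\|+\sqrt\g\,\|\nabla\bar h\|\big\},\\
\Theta(h)=N(h)+\g^{3/2}\|h\|,\qquad\Theta'(h)=\g^{1/4}N(h)+\g^{3/2}\|h\|.
\end{gather*}
The infimum is attained, by weak compactness. Note that $N$ vanishes on constants, that $N(h)\le\|h\|$, and that $\|P_\g h-h\|\le CN(h)$. The next lemma separates off the rough part of $h$ and the region where $G$ is large.

\begin{lemma}\label{l:split}
Every $h\in L^2(\pi)$ can be written as $h_0+h_1+h_2$, where $h_0,h_1\in W^1$, $h_0$ vanishes on $\{\rho\ge R\}$, and
\begin{align}
\sqrt\g\,\big(\|\nabla h_0\|+\|h_1\|_{(1)}\big)+\|h_2\|&\le C\Theta(h),\label{split1}\\
\g^{3/2}\big(\|\nabla h_0\|+\|\rho^4h_0\|\big)+\sqrt\g\,\big(\|h_1\|+\|h_2\|\big)&\le C\Theta'(h).\label{split2}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar h$ attain $N(h)$, so that $\|\bar h\|\le2\|h\|$. Put $\chi=\min\{1,(2-2\rho/R)^+\}$ and
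\[
h_0=\chi\bar h,\qquad h_1=(1-\chi)\bar h,\qquad h_2=h-\bar h.
\]
Lemma \ref{l:sob}(c) with $k=4$ gives
\[
\|\rho\,\bar h\,1_{\{\rho\ge R/2\}}\|\le C(\|\nabla\bar h\|+\g\|\bar h\|)\le C\g^{-1/2}\Theta(h).
\]
Both $1-\chi$ and $\nabla\chi$ are bounded and vanish on $\{\rho<R/2\}$. This proves \eqref{split1}, and also $\sqrt\g\,\|h_1\|\le CR^{-1}\Theta(h)\le C\Theta'(h)$. The case $k=3$ gives
\[
\g^{3/2}\|\rho^4h_0\|\le C(\g^{3/4}\|\nabla\bar h\|+\g^{3/2}\|h\|)\le C\Theta'(h).
\]
The other two terms of \eqref{split2} are bounded by means of \eqref{split1}.
\end{proof}

We now prove the two one-step estimates. For constant $h$, the first says that the measure $m\pi$ is invariant up to an error $O(\g^3)$ when tested against functions in $W^3$.

\begin{proposition}\label{p:weak}
For $f\in W^3$ and $h\in L^2(\pi)$, the quantity $e(f,h)=\ip{Q_\g f-f}{mh}-\g\ip{Lf}{h}$ satisfies
\[
|e(f,h)|\le C\g^{3/2}\,\|\nabla f\|_{(2)}\,\Theta(h).
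\]
\end{proposition}

\begin{proof}
By density and homogeneity, assume that $f\in C_c^\infty$ and that $F=\nabla f$ has $\|F\|_{(2)}=1$. Put $F_t=Q_tF$ and $\phi=Lf$. By Lemmas \ref{l:sob} and \ref{l:ker},
\begin{equation}\label{Fb}
\|F_t-F\|\le Ct,\qquad\|\nabla F_t-Q_t\nabla F\|\le Ct,\qquad\|\rho^2F\|+\|\phi\|_{(1)}\le C.
\end{equation}
For $h\in W^1$, \eqref{two} gives
\begin{equation}\label{star}
\ip{Q_\g f-f}{mh}=\int_0^\g\Big(-\ip{F_t}{\nabla(mh)}+t\ip{H:Q_t\nabla F}{mh}\Big)dt.
\end{equation}

{\em Step 1: the parts $h_1$ and $h_2$.} Write
\[
e(f,h)=\ip{Q_\g f-f-\g Lf}{mh}+\g\ip{\phi}{(m-1)h}.
\]
Lemma \ref{l:ker}(c) and $|m-1|\le C\sqrt\g$ give $|e(f,h_2)|\le C\g^{3/2}\|h_2\|$. For $h_1$, the first term is at most $C\g^2\|h_1\|_{(1)}$ in absolute value, by \eqref{star} and \eqref{Fb}. The second is at most $C\g^2\|\rho\phi\|\|\rho h_1\|\le C\g^2\|h_1\|_{(1)}$. By \eqref{split1}, these bounds are sufficient.

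It remains to treat $h_0$, which we now call $h$. Write $x\approx y$ if
\[
|x-y|\le C\g^2\|\nabla h\|+C\g^3\|\rho^4h\|.
\]
By Lemma \ref{l:split} it is enough to prove that $e(f,h)\approx0$.

{\em Step 2: cancellation of the terms containing $HG$.} Where $h\ne0$ we have $\nabla m=\g(HG/2-\nabla\psi)$. Also $\|mF_t-F\|\le C\g$, by \eqref{Fb} and $|m-1|\le C\g\rho^2$. Integrating the term with $\nabla\psi$ by parts, we get
\[
-\int_0^\g\ip{F_t}{\nabla(mh)}\,dt\approx\g\ip{Lf}{h}-\int_0^\g\ip{\tfrac\g2HG\cdot F_t+\g\psi\dv_\pi F_t}{h}\,dt.
\]
In the last term of \eqref{star} we may replace $m$ by $1$ and $Q_t\nabla F$ by $\nabla F_t$. Since $\dv H=\nabla v$, every smooth vector field $Z$ satisfies
\[
H:\nabla Z=\dv_\pi(HZ-vZ)+HG\cdot Z+v\dv_\pi Z.
\]
Take $Z=F_t$. The pairing of the first term on the right with $h$ is at most $C\|\nabla h\|$ in absolute value, so
\[
\int_0^\g t\ip{H:Q_t\nabla F}{mh}\,dt\approx\int_0^\g t\ip{HG\cdot F_t+v\dv_\pi F_t}{h}\,dt.
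\]
The terms containing $HG$ add up to
\[
\int_0^\g(t-\tfrac\g2)\ip{HG\cdot F_t}{h}\,dt=\int_0^\g(t-\tfrac\g2)\ip{HG\cdot(F_t-F)}{h}\,dt\approx0.
\]
Hence $e(f,h)\approx\int_0^\g\ip{a_t\dv_\pi F_t}{h}\,dt$. Now $|a_t|\le C\g$, and \eqref{two} shows that $\|\dv_\pi F_t-Q_t\phi-B_tF\|\le Ct$. Therefore
\[
e(f,h)\approx I_1+I_2,\qquad I_1=\int_0^\g\ip{a_tQ_t\phi}{h}\,dt,\qquad I_2=\int_0^\g\ip{a_tB_tF}{h}\,dt.
\]

{\em Step 3: $I_1\approx0$, by the choice of $\psi$.} By Lemma \ref{l:ker}(a) we may replace $k_t$ by $g_t$. By \eqref{cancel}, $\int_0^\g\!\int a_tS_t(\tilde h\tilde\phi)\,dx\,dt=0$. Thus
\[
I_1\approx-\int_0^\g\!\!\int a_t\big(S_t(\tilde h\tilde\phi)-\tilde h\,S_t\tilde\phi\big)\,dx\,dt.
\]
The expression in parentheses, evaluated at $x$, equals
\[
\int g_t(z)\big(\tilde h(x+z)-\tilde h(x)\big)\big(\tilde\phi(x+z)-\tilde\phi(x)\big)\,dz+\tilde\phi(x)\,(S_t\tilde h-\tilde h)(x).
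\]
By \eqref{trans}, the first term has $L^1$ norm at most $Ct\|h\|_{(1)}$. For the second, Lemma \ref{l:ker} gives
\[
|S_t\tilde h-\tilde h|_{L^2}\le\|Q_th-h\|+Ct\|\rho^2h\|\le C\sqrt t\,\|\nabla h\|+Ct\|\rho^2h\|.
\]
Since $|a_t|\le C\g$, we conclude that $I_1\approx0$.

{\em Step 4: $I_2\approx0$, by reflection.} In the formula
\[
\widetilde{B_tF}(x)=\int k_t(x,y)\,(G(y)-G(x))\cdot\tilde F(y)\,dy
\]
we may replace $k_t$ by $g_t$, using Lemma \ref{l:ker}(a). Replacing $\tilde F(y)$ by $\tilde F(x)$ then causes an error of at most $Ct$ in $L^2$, by \eqref{trans}. With $\Phi=\tilde h\tilde F$ we obtain
\[
I_2\approx\int_0^\g Y_t\,dt,\qquad Y_t=\int a_t\,(S_tG-G)\cdot\Phi\,dx,\qquad|\nabla\Phi|_{L^1}\le C\|h\|_{(1)}.
\]
Both $a_t$ and $S_tG-G$ are convolutions of the same bounded function $v$. Indeed, since $\Delta G=\nabla v$,
\[
a_t=\lambda_t*v,\qquad S_tG-G=\nu_t*v,\qquad\text{where}\quad\lambda_t=t\delta_0-\g q_\g,\quad\nu_t=\int_0^t\nabla g_s\,ds.
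\]
The measure $\lambda_t$ is even and $\nu_t$ is odd. For $j=0,1$, their absolute moments of order $j$ are at most $C\g^{1+j/2}$ and $C\g^{(1+j)/2}$ respectively. In the integral
\[
Y_t=\iiint v(x-y)\,v(x-z)\,\Phi(x)\cdot\nu_t(dz)\,\lambda_t(dy)\,dx,
\]
substitute $(y,z)\mapsto(-y,-z)$ and then $x\mapsto x-y-z$. The product of the two values of $v$ is restored, the sign is reversed, and $\Phi(x)$ becomes $\Phi(x-y-z)$. Averaging the two expressions gives
\[
Y_t=\frac12\iiint v(x-y)\,v(x-z)\,\big(\Phi(x)-\Phi(x-y-z)\big)\cdot\nu_t(dz)\,\lambda_t(dy)\,dx.
\]
It follows that
\[
|Y_t|\le C|\nabla\Phi|_{L^1}\iint|y+z|\,|\nu_t|(dz)\,|\lambda_t|(dy)\le C\g^2\|h\|_{(1)}.
\]
Thus $I_2\approx0$.
\end{proof}

The second estimate is an approximate detailed balance relation for $m\pi$. It holds in $L^2(\pi)$, and we need it at high frequencies.

\begin{proposition}\label{p:strong}
For $h\in L^2(\pi)$ we have $\|Q_\g^*(mh)-mP_\g h\|\le C\Theta'(h)$.
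\end{proposition}

\begin{proof}
The operator on the left has norm at most $C\sqrt\g$, by Lemmas \ref{l:ker}(c) and \ref{l:m}. In view of \eqref{split2}, this disposes of $h_1$ and $h_2$. For $h=h_0$ we have $\|(Q_\g-P_\g)h\|\le C\g^{3/2}\|\nabla h\|$. So it suffices to prove
\begin{equation}\label{db}
\|Q_\g^*(mh)-mQ_\g h\|\le C\g^{3/2}\big(\|\nabla h\|+\|\rho^4h\|\big).
\end{equation}

Acting on $\tilde h$, this operator has kernel $m(y)k_\g(y,x)-m(x)k_\g(x,y)$. The functions $(\rho\wedge R)^2$ and $|G|^2$ vary by at most $C(\rho(y)+|y-x|)|y-x|$ between $x$ and $y$. Lemma \ref{l:ker}(a) therefore shows that the kernel equals
\[
g_\g(y-x)\,\zeta(x,y)+O\big(\g^{3/2}\rho(y)^4g_{2\g}(y-x)\big),
\]
where
\begin{align*}
\zeta(x,y)&=\beta(y,x)-\beta(x,y)-\g(\psi(y)-\psi(x))\\
&=U(x)-U(y)+\tfrac12(G(x)+G(y))\cdot(y-x)-\g(\psi(y)-\psi(x)).
\end{align*}
The error term contributes at most $C\g^{3/2}\|\rho^4h\|$. By Gaussian integration by parts and \eqref{cancel},
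\[
\int g_\g(y-\cdot)\,\zeta(\cdot,y)\,dy=U-S_\g U+\g S_\g v-\g(S_\g\psi-\psi)=\Delta\int_0^\g S_ta_t\,dt=0.
\]
So in the main term we may replace $\tilde h(y)$ by $\tilde h(y)-\tilde h(x)$. Since $|\zeta|\le C(\g+|y-x|^2)$, \eqref{trans} bounds its $L^2$ norm by $C\g^{3/2}\|h\|_{(1)}$. This proves \eqref{db}.
\end{proof}

\begin{proposition}\label{p:lyap}
There are constants $\bar\g>0$ and $C$, depending only on $d$, and nonnegative quadratic forms $\cV_\g$ on $L^2(\pi)$, such that for $0<\g'\le\g\le\bar\g$, $u\in L^2(\pi)$ and $\varphi\in W^2$:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\ip{u}{\varphi}^2\le C\cV_\g(u)\|\varphi\|_{(2)}^2$ and $\cV_\g(u)\le C\|u\|^2$;
\item $\cV_\g(Q_\g^*u)\le(1+C\g^5)\,\cV_\g(u)$;
\item $\cV_{\g'}(u)\le\big(1+C(\sqrt\g-\sqrt{\g'})\big)\cV_\g(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The constants $\eta\in(0,1]$ and $\kappa\ge1$ will be chosen in Step 3, and we take $\g\le\eta$. Until then, constants depend on $\eta$ or $\kappa$ only when this is shown. The operator $m-L$ is self-adjoint on $W^2$ and bounded below by $1/2$. Let $\Pi=\Pi_\g$ be the spectral projection of $-L$ onto $[\eta/\g,\infty)$. Define
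\begin{gather*}
h=u/m,\qquad f_1=(m-L)^{-1}u,\qquad f_2=(m-L)^{-1}(mf_1),\\
\cE_\g(u)=\ip{f_1}{mf_1},\qquad\cV_\g(u)=\cE_\g(u)+\kappa\g^2\|\Pi h\|^2.
\end{gather*}
Once $\kappa$ is fixed, (i) follows from $\ip{u}{\varphi}=\ip{f_1}{(m-L)\varphi}$ and Lemma \ref{l:sob}(a).

For (ii), put $u'=Q_\g^*u$, $h'=u'/m$, $D=\|\nabla f_1\|$ and $A=\|\Pi h\|$. The quantities $N$, $\Theta$ and $\Theta'$ are evaluated at $h$.

{\em Step 1: bounds on $h$.} We have $m(h-f_1)=-Lf_1$. If $\bar h$ attains $N$, then
\[
\ip{m(h-f_1)}{h-f_1}=\ip{\nabla f_1}{\nabla\bar h}-D^2+\ip{m(h-f_1)}{h-\bar h}.
\]
Consequently
\begin{equation}\label{hf}
\|h-f_1\|^2\le C(\g^{-1/2}DN+N^2),\qquad\g^5\|h\|^2\le C\g^5\cE_\g(u)+C\g^4(D^2+N^2).
\end{equation}
Next let $y=(I-\Pi)h$. The spectral theorem gives $\|Ly\|_{(1)}\le2(\eta/\g)\|\nabla y\|$. Hence
\[
\|\nabla y\|^2=-\ip{Ly}{h}=\ip{\nabla y}{\nabla f_1}-\ip{\nabla(Ly/m)}{\nabla f_1}\le C(\eta/\g)D\|\nabla y\|.
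\]
Since $N\le A+\sqrt\g\,\|\nabla y\|$, we obtain
\begin{equation}\label{Nb}
\g^2N^2\le2\g^2A^2+C_1\eta^2\g D^2.
\end{equation}

{\em Step 2: the change in $\cE_\g$.} Since $\cE_\g$ is quadratic,
\[
\cE_\g(u')-\cE_\g(u)=2\ip{u'-u}{f_2}+\cE_\g(u'-u).
\]
The function $r=f_2-f_1$ solves $(m-L)r=Lf_1$. Pairing this equation with $r$ gives $\|r\|_{(1)}\le CD$. As $Lf_2=mr$, Lemma \ref{l:sob}(b) yields $\|\nabla f_2\|_{(2)}\le CD$. Also
\[
\ip{Lf_2}{h}=\ip{f_2-f_1}{u}=\ip{mf_1}{f_1}-\ip{f_1}{(m-L)f_1}=-D^2.
\]
By Proposition \ref{p:weak},
\[
\ip{u'-u}{f_2}=\ip{Q_\g f_2-f_2}{mh}\le-\g D^2+C\g^{3/2}D\Theta.
\]

To bound $\cE_\g(u'-u)$, take any $f$ with $\|(m-L)f\|\le1$. Then $\|\nabla f\|+\|Lf\|\le C$. Therefore $\|f-P_\g f\|\le C\g$, and $\|\nabla P_\g f\|_{(2)}\le C\g^{-1/2}$ by Lemma \ref{l:sob}(b). Proposition \ref{p:strong} gives $\|u'-u\|\le C\Theta$. Applying Proposition \ref{p:weak} to $P_\g f$, we find
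\[
|\ip{u'-u}{f}|\le\g|\ip{LP_\g f}{h}|+C\g\Theta\le C\g\big(D+\|h-f_1\|+\Theta\big).
\]
Taking the supremum over $f$ and using \eqref{hf} gives
\[
\cE_\g(u'-u)\le C(\g^2D^2+\g^{3/2}D\Theta+\g^2\Theta^2).
\]
For small $\g$ we conclude that
\begin{equation}\label{low}
\cE_\g(u')\le\cE_\g(u)-\g D^2+C\g^2\Theta^2.
\end{equation}

{\em Step 3: high frequencies, and the choice of constants.} Proposition \ref{p:strong} gives $\|\Pi h'\|\le e^{-\eta}A+C\Theta'$. Hence
\begin{equation}\label{high}
\|\Pi h'\|^2\le e^{-\eta}A^2+C(\eta)\,\Theta'^2.
\end{equation}
Add $\kappa\g^2$ times \eqref{high} to \eqref{low}. Insert the definitions of $\Theta$ and $\Theta'$, and use \eqref{hf}. The result is
\begin{align*}
\cV_\g(u')-\cV_\g(u)\le{}&-\g D^2-\kappa(1-e^{-\eta})\g^2A^2+\big(C_2+C(\eta,\kappa)\sqrt\g\big)\g^2N^2\\
&+C(\eta,\kappa)\big(\g^4D^2+\g^5\cE_\g(u)\big).
\end{align*}
Choose $\eta$ with $(C_2+1)C_1\eta^2\le1/2$, and then $\kappa$ with $\kappa(1-e^{-\eta})\ge2(C_2+1)$. Finally choose $\bar\g$ with $C(\eta,\kappa)\sqrt{\bar\g}\le1/2$. By \eqref{Nb}, the right side is now at most $C\g^5\cE_\g(u)$. This proves (ii).

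{\em Step 4: changing the step.} Let $s=\sqrt\g-\sqrt{\g'}$ and $m'=m_{\g'}$, so that $|m-m'|\le Cs$. The identity
\[
(m'-L)^{-1}u=f_1+(m'-L)^{-1}\big((m-m')f_1\big)
\]
gives $\cE_{\g'}(u)\le(1+Cs)\cE_\g(u)$. Since $\Pi_{\g'}\le\Pi_\g$, we also have
\[
\g'\|\Pi_{\g'}(u/m')\|\le\g A+Cs\g\|u\|.
\]
It remains to check that $\g\|u\|\le C\cV_\g(u)^{1/2}$. For small $\g$ this follows from
\[
\|(I-\Pi)u\|=\|(I-\Pi)(m-L)f_1\|\le C\g^{-1}\|f_1\|,\qquad\|\Pi u\|\le A+C\sqrt\g\,\|u\|.\qedhere
\]
\end{proof}

\subsection{Convergence to equilibrium}

Theorem \ref{t:main} gives tightness. Convergence then follows by comparing the scheme with the diffusion over a bounded time interval.

\begin{theorem}\label{t:conv}
Suppose that Assumption \ref{a:main} holds, and let $X_0$ have any fixed law.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\sum\g_n=\infty$ and $\sum\g_n^5<\infty$, then $\|\law(X_n)-\pi\|_{TV}\to0$.
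\item For the scheme with constant step $\g$, and every $M>0$,
\[
\lim_{T\to\infty}\ \limsup_{\g\to0}\ \sup_{T\g^{-1}\le n\le M\g^{-5}}\|\law(X_n)-\pi\|_{TV}=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_n=\sum_{k\le n}\g_k$, and let $K$ be a closed ball. We have $\|P_T(x,\cdot)-\pi\|_{TV}\downarrow0$ for every $x$ \cite[Theorem 2.1]{RT}. The left side is continuous in $x$, since the diffusion has a continuous transition density. By Dini's theorem,
\[
d_K(T):=\sup_{x\in K}\|P_T(x,\cdot)-\pi\|_{TV}\to0.
\]

Next we use the usual Girsanov estimate \cite{Dal,DM}. Suppose that $j<n$, $\g_{j+1}\le1$ and $t_n-t_j\le T+1$. Given $X_j=x\in K$, the relative entropy of the law of $X_n$ with respect to $P_{t_n-t_j}(x,\cdot)$ is at most
\[
\frac{\ell^2}4\sum_{k=j+1}^n\Big(\g_k^3\,\EE\big[|\nabla U(X_{k-1})|^2\,\big|\,X_j=x\big]+2d\g_k^2\Big)\le C_{K,T}\,\g_{j+1}.
\]
The last inequality follows from the linear growth of $\nabla U$ and Gronwall's lemma. If also $t_n-t_j\ge T$, Pinsker's inequality gives
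\begin{equation}\label{window}
\|\law(X_n)-\pi\|_{TV}\le2\,\PP(X_j\notin K)+C_{K,T}\sqrt{\g_{j+1}}+d_K(T).
\end{equation}

Now suppose that $\g_{n_0+1}\le\bar\g$, and that $\law(X_{n_0})$ is within $\delta$, in total variation, of a positive measure whose $\pi$-density is at most $J$. For $r\ge1$, apply Theorem \ref{t:main} to that measure and to a smooth cutoff equal to $0$ on $\{|x|\le r\}$ and to $1$ on $\{|x|\ge2r\}$. For $j\ge n_0$ we get
\begin{equation}\label{tight}
\PP(|X_j|>2r)\le\delta+CJ\exp\Big(C\sum_{k=n_0+1}^j\g_k^5\Big)\,\pi(|x|>r)^{1/2}.
\end{equation}

For (i), fix $n_0\ge1$ with $\g_{n_0}\le\bar\g$. The law of $X_{n_0}$ has a density, and truncating it at a high level $J$ makes $\delta$ as small as we like. So $\{X_j\}$ is tight, by \eqref{tight}. For large $n$ choose $j=j(n)$ with $t_n-t_j\in[T,T+1]$; then $j(n)\to\infty$. In \eqref{window} let $n\to\infty$, then $T\to\infty$, and then $K\uparrow\R^d$.

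For (ii), let $\mu=\law(X_0)$ and $n_0=\lceil1/\g\rceil$. The Girsanov estimate shows that $\|\law(X_{n_0})-\mu P_{n_0\g}\|_{TV}\to0$ as $\g\to0$. The measure $\mu P_1$ has a $\pi$-density, and $P_s$ preserves upper bounds on $\pi$-densities. Hence for each $\delta>0$, \eqref{tight} holds for all small $\g$ with a single $J$. For $j\le M\g^{-5}$ the exponential in \eqref{tight} is at most $e^{CM}$. We conclude from \eqref{window} as before, for all $n$ with $(T+3)\g^{-1}\le n\le M\g^{-5}$.
\end{proof}

\section{Applications}\label{s:app}

We first record what the preceding results say about moments, and then determine the critical exponent for polynomially decaying steps.

\subsection{Moment stability}

\begin{corollary}\label{c:mom}
Under the hypotheses of Theorem \ref{t:main}, suppose that $\sum\g_n^5<\infty$ and that $\int|x|^{2r}\,d\pi<\infty$ for some $r>0$. Then $\sup_n\EE|X_n|^r<\infty$. If also $\sum\g_n=\infty$, then for $0\le r'<r$,
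\[
\int(1+|x|^{r'})\,d\,|\law(X_n)-\pi|\to0.
\]
\end{corollary}

\begin{proof}
Apply \eqref{main} to $\varphi=(1+|x|^2)^{r/2}$, whose first two derivatives are bounded by a multiple of $\varphi$. The second assertion follows from Theorem \ref{t:conv}(i) and H\"older's inequality.
\end{proof}

For the Langevin scheme with decreasing steps, this is moment stability in the sense of \cite{GC}, with the drift condition replaced by a moment of the target.

\subsection{The critical step exponent}

In an asymmetric periodic potential, the failure of detailed balance for \eqref{ula} creates a net current. This is the ratchet mechanism known from statistical physics \cite{Rei}. We compute the current with periodic correctors, as in homogenization theory, and show that it overcomes a logarithmic confinement.

\begin{theorem}\label{t:escape}
Let $d=1$ and $k_0>1/2$. Up to a normalizing constant, let
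\[
U(x)=\sin x+\tfrac12\sin2x+k_0\log(1+x^2).
\]
There is $\g_*>0$ with the following property. Suppose that the steps are positive and nonincreasing with $\lim\g_n<\g_*$, and that $b_n=\sum_{k\le n}\g_k^3$ satisfies
\begin{equation}\label{slow}
\g_n^2b_n\to\infty,\qquad\sum_n\g_n/b_n^2<\infty.
\end{equation}
Then $\PP(X_n\to+\infty)>0$ for every initial law. In particular, for each constant step $\g<\g_*$ the scheme has no invariant probability measure.
\end{theorem}

\begin{proof}
{\em Step 1: the current.} Let $V=\sin x+\frac12\sin2x$ and $p=V'$. Write $[\,\cdot\,]$ for the mean over a period, and $\pi_0(f)=[fe^{-V}]/[e^{-V}]$. Let $Q^0_\g$ be the transition operator of the scheme for the potential $V$. If $f'$ is smooth and periodic, Taylor's formula gives, uniformly in $x$,
\[
Q^0_\g f=f+\g L_1f+\g^2L_2f+\g^3L_3f+O(\g^4),\qquad L_jf=\frac1{j!}\sum_{i=0}^j\binom ji(-p)^if^{(2j-i)}.
\]
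Put $w=p^2/4-p'/2$. For such $f$, integration by parts shows that
\begin{equation}\label{first}
\pi_0(L_2f)=\tfrac12\pi_0(p'f'')=-\pi_0(wL_1f).
\end{equation}
For smooth periodic $g$, the equation $L_1\chi=g$ has a smooth periodic solution if and only if $\pi_0(g)=0$.

Let $s(x)=\int_0^xe^V$, so that $L_1s=0$. By \eqref{first}, $\pi_0(L_2s)=0$. We can therefore choose periodic $\chi_1,\chi_2$ with
\[
L_1\chi_1=-L_2s,\qquad L_1\chi_2=c_*-L_3s-L_2\chi_1,\qquad\text{where}\quad c_*=\pi_0(L_3s+L_2\chi_1).
\]
Then $s_\g=s+\g\chi_1+\g^2\chi_2$ satisfies
\begin{equation}\label{current}
Q^0_\g s_\g-s_\g=c_*\g^3+O(\g^4).
\end{equation}
Applying \eqref{first} to $\chi_1$ gives $c_*=\pi_0(L_3s+wL_2s)$. Direct differentiation gives
\[
2e^{-V}L_2s=p''+pp',\qquad6e^{-V}L_3s=p''''+2pp'''+10p'p''+p^2p''+6pp'^2.
\]
We have $[p^2p'']=-2[pp'^2]$, while $p''''$, $pp'''$, $p'p''$ and $p^3p'$ have mean zero. Hence
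\[
[e^{-V}]\,c_*=\tfrac23[pp'^2]-\tfrac12[pp'^2]=\tfrac16[pp'^2].
\]
For $p=\cos x+\cos2x$ one finds $[pp'^2]=3/4$. Thus $c_*>0$.

{\em Step 2: escape.} For $\g\le1$ the functions $s_\g$ are uniformly Lipschitz, and $s_\g(x)=\bar sx+O(1)$ with $\bar s=[e^V]$. Also $|U'-V'|\le C/(1+|x|)$. By \eqref{current}, there is $\g_*\in(0,1]$ such that
\[
Q_\g s_\g(x)-s_\g(x)\ge\tfrac34c_*\g^3-\frac{C_3\g}{1+|x|}\qquad\text{for }\g\le\g_*.
\]
Take $n_0\ge1$ with $\g_{n_0}\le\g_*$, and define the martingale
\[
M_n=\sum_{k=n_0+1}^n\big(s_{\g_k}(X_k)-Q_{\g_k}s_{\g_k}(X_{k-1})\big).
\]
Its $k$th increment has conditional variance at most $C\g_k$. Since $|s_{\g_k}-s_{\g_{k+1}}|\le C(\g_k-\g_{k+1})$, summation gives
\begin{equation}\label{path}
\bar sX_n\ge\bar sX_{n_0}-C_4+\sum_{k=n_0+1}^n\Big(\tfrac34c_*\g_k^3-\frac{C_3\g_k}{1+|X_{k-1}|}\Big)+M_n.
\end{equation}
By the H\'ajek--R\'enyi inequality for martingales,
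\[
\PP\big(M_n<-c_*b_n/4\text{ for some }n>n_0\,\big|\,X_{n_0}\big)\le C\sum_{k>n_0}\g_k/b_k^2.
\]
Put $\delta=c_*/(4\bar s)$. By \eqref{slow} we can choose $n_0$ so large that this bound is at most $1/2$, and that $C_3/(\delta b_{k-1})\le c_*\g_k^2/4$ for all $k>n_0$.

The variable $X_{n_0}$ has an everywhere positive density. So, with positive probability, $\bar sX_{n_0}\ge C_4+c_*b_{n_0}$ and $M_n\ge-c_*b_n/4$ for all $n>n_0$. On this event $X_n\ge\delta b_n$ for all $n\ge n_0$. Indeed, if this holds before time $n$, then \eqref{path} gives
\[
\bar sX_n\ge c_*b_{n_0}+\tfrac12c_*(b_n-b_{n_0})-\tfrac14c_*b_n\ge\tfrac14c_*b_n.
\]
Since $b_n\to\infty$, the first assertion follows. Constant steps satisfy \eqref{slow}, and a stationary chain cannot tend to infinity with positive probability. This gives the second assertion.
\end{proof}

The first question raised in \cite[Section 3.1]{GC} is whether the discretized chain of an ergodic equation is itself ergodic. Theorem \ref{t:escape} shows that this can fail at all small step sizes, even for a reversible equation with additive noise and a bounded smooth drift. Since $k_0$ is arbitrary, the target can have any prescribed finite number of moments.

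\begin{corollary}\label{c:crit}
Let $d\ge1$, $c>0$ and $\g_n=cn^{-\alpha}$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $1/5<\alpha\le1$, then $\law(X_n)\to\pi$ in total variation for every probability density $e^{-U}$ with $\nabla U$ Lipschitz and every initial law.
\item There is a probability density $e^{-U}$, independent of $c$ and $\alpha$, with $\nabla U$ and all its derivatives Lipschitz, such that $\PP(|X_n|\to\infty)>0$ for every $0<\alpha<1/5$ and every initial law.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is a case of Theorem \ref{t:conv}. For $0<\alpha<1/5$ we have $b_n\asymp n^{1-3\alpha}$. Thus $\g_n^2b_n\asymp n^{1-5\alpha}$ and $\g_n/b_n^2\asymp n^{5\alpha-2}$, so \eqref{slow} holds. This proves (ii) for $d=1$. For $d>1$, take the product of that target with a standard Gaussian density.
\end{proof}

\begin{remark}
The same two theorems locate the transition up to a logarithmic factor. Suppose that $\g_n=n^{-1/5}(\log n)^a$ for large $n$. Then conclusion (i) holds when $a<-1/5$, and the target in (ii) gives escape when $a>1/5$. The range $|a|\le1/5$, which contains the steps $n^{-1/5}$, is not decided here.
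\end{remark}

\end{document}
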